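\documentclass[12pt]{article}

\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{thr}{Theorem}[section]
\newtheorem{lm}{Lemma}[section]
\newtheorem{assum}{Assumption}
\newtheorem{prop}{Proposition}[section]

\newcommand{\E}{\mathsf{E}}
\newcommand{\Var}{\mathsf{Var}}
\newcommand{\Cov}{\mathsf{Cov}}
\renewcommand{\P}{\mathsf{P}}
\newcommand{\R}{{\bf R}}
\newcommand{\bx}{{\bf x}}
\newcommand{\one}{{\bf 1}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\LL}{{\cal L}}
\newcommand{\KK}{{\cal K}}
\newcommand{\BB}{{\cal B}}
\newcommand{\UU}{{\cal U}}

\begin{document}

\title{Asymptotically normal estimation for cooperative sequential
adsorption on an unknown heterogeneous substrate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Penrose and Shcherbakov developed likelihood inference for cooperative
sequential adsorption on a homogeneous substrate. Here the adsorption rates are
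multiplied by an unknown bounded measurable function of position. The data are
a single sequence of points, of length proportional to the volume $m$ of the
window and collected before jamming, with its order but without arrival times.
Provided the finitely many positive rates are not all equal, we construct an
estimator of them which has error of order $m^{-1/2}$ and is asymptotically
normal, uniformly over substrates. Near equal rates no estimator is uniformly
more accurate than order $1/\log m$, and from an unordered image none is
uniformly consistent; these lower bounds use substrates that vanish on part of
the window. If the substrate is also bounded below, the interaction radius may
be unknown and is estimated with error of order at most $1/m$.
\end{abstract}

\section{Introduction}

This paper takes up the study of inference for cooperative sequential
adsorption (CSA) begun by Penrose and Shcherbakov \cite{PS09,PS11}. In CSA
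particles land one at a time and never move. The rate of adsorption at a
location is $\beta_k$ when $k$ particles are already present within distance
$R$. The model comes from physics and chemistry (\cite{Evans}) and was used in
\cite{PS09} for time series of spatial locations, such as successive cases of a
disease. For a homogeneous substrate, known $R$ and finitely many positive
rates, the maximum likelihood estimator is consistent (\cite{PS09}) and
asymptotically normal (\cite{PS11}) in the thermodynamic limit.

One fits CSA in order to learn how strongly existing particles attract or repel
new ones. But surfaces have defects and populations are unevenly spread, so
points gather in favourable places whether or not they interact. This is the
old problem of true and apparent contagion (\cite{Feller,BN}). It can be
insoluble, since a process with interaction may have exactly the law of a
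Poisson process with random intensity (\cite{Feller,Bartlett}; see
\cite{Petrillo} for a recent characterisation in the case of Hawkes processes).
In spatial statistics the usual way out is to suppose that the background is
known, parametric, or slowly varying on the scale of the interaction (e.g.,
\cite{BMW,Diggle}).

We make no such supposition. The rate at $x$ is taken to be $a(x)\beta_k$,
where the substrate $a$ is an unknown bounded measurable function. It may
vanish, it may oscillate on every scale, and it may change with the window. As
in \cite{PS11}, the positive rates are $\beta_0=1,\beta_1,\ldots,\beta_N$, and
we observe in order a number of points proportional to the volume $m$ of the
window, stopping before jamming. The main result, Theorem \ref{main}, is that
for known $R$ and $N$ the order of the points separates cooperation from
heterogeneity at the parametric rate. Unless the positive rates are all equal,
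they can be estimated with error of order $m^{-1/2}$, with a normal limit and a
consistent variance estimate, uniformly over substrates.

Neither the exception nor the order can be dispensed with. Over a class of
substrates that vanish on part of the window, the minimax error near equal
rates is at least of order $1/\log m$, and an unordered image taken at a fixed
time does not permit uniformly consistent estimation at all (Theorem
\ref{lower}). If arrival times are recorded, the exception disappears (Theorem
\ref{times}). Finally, for substrates that are also bounded away from zero,
including the homogeneous one, $N$ and $R$ need not be known: $N$ is recovered
exactly and $R$ with error $O(1/m)$ in probability (Theorem \ref{radius}).
Estimation of $R$ is stated as an open problem in \cite[Section 2.2]{Survey}.

CSA with rates depending on position was introduced in \cite{Sch06}, where
limit theorems in a fixed window are proved. The closest statistical work known
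to us concerns duration data on independent units, each carrying an unobserved
effect. There the effect is removed by means of covariates (\cite{ER}),
repeated spells (\cite{Chamberlain,Honore}) or the timing of an earlier event
(\cite{AB}). The search for moment conditions valid for every value of the
effect is known as functional differencing (\cite{Bonhomme,BDG}). We use this
idea. In our problem, however, there are no independent units, the unobserved
effect is a function, and no durations are observed.

The proof rests on an exact identity between the laws of the first few arrivals
in a small region, which holds for every substrate. The identity involves time,
and we eliminate the unknown relation between time and rank by comparing three
instants. That the resulting equations determine the rates is shown by analytic
continuation in an arrival time. The remaining tools are standard: the chain
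argument of \cite{PY}, an expansion of Bahadur--Kiefer type (\cite{Kiefer}),
and substitution of kernel estimates into a smooth functional (\cite{GM}).

\section{CSA on a heterogeneous substrate}

Let $D$ be a cube in $\R^d$, $d\geq1$, and let $R>0$. Write $B(x,R)$ for the
closed ball, and $\nu(x,{\bf y})$ for the number of points of a finite sequence
${\bf y}$ lying in $B(x,R)$. Fix $N\geq1$ and rates with
$$\beta_0=1,\qquad \beta=(\beta_1,\ldots,\beta_N)\in(0,\infty)^N,\qquad
\beta_k=0\ \mbox{ for } k>N.$$
A {\it substrate} is a bounded measurable function $a:D\to[0,\infty)$. Let
$\bx(t)$, $t\geq0$, be the spatial birth process which starts empty and has
birth rate $a(x)\beta_{\nu(x,\bx(t))}$ at $x\in D$. Its points $X_1,X_2,\ldots$
arrive at times $T_1<T_2<\cdots$. Given $X(i)=(X_1,\ldots,X_i)$, the next
point, if there is room for one, has density
$$\frac{a(x)\beta_{\nu(x,X(i))}}{\int_D a(u)\beta_{\nu(u,X(i))}\,du},
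\qquad x\in D.$$
Constant $a$ gives the model of \cite{PS09,PS11}. Multiplying all birth rates
by a positive function of time does not change this density, so the results on
ordered sequences also cover an unknown varying flux of particles.

A set of diameter at most $R$ never holds more than $N+1$ points. Thus each
part of the substrate is sampled a bounded number of times, however large the
window. We shall eliminate $a$ without estimating it.

It is convenient to use the parameters
\begin{equation}
\label{kappa}
\kappa_j=1-\frac{\beta_{j-1}}{\beta_j},\quad j=1,\ldots,N,
\qquad\mbox{so that}\qquad
\beta_k=b_k(\kappa):=\prod_{j=1}^k\frac1{1-\kappa_j}.
\end{equation}
The map $b$ is a diffeomorphism of $(-\infty,1)^N$ onto $(0,\infty)^N$. The
value $\kappa=0$ corresponds to $\beta=\one:=(1,\ldots,1)$, for which
neighbours have no effect until their number exceeds $N$.

\section{Notation and assumptions}

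Let $D=D_m$ be a cube of volume $m$, and put $n(t)=\E|\bx(t)|/m$, where $|\bx|$
is the number of points in $\bx$. Fix constants $\mu,\Lambda>0$ and a compact
set $\BB\subset(0,\infty)^N$. We observe the sequence $X(\ell_m)$ with
$\ell_m=\lfloor\mu m\rfloor$, or the whole sequence should it be shorter.

\begin{assum}
\label{A1}
For each $m$ we have $\beta\in\BB$, $\,0\leq a\leq\Lambda$ and $n(1)\geq\mu$.
\end{assum}

\begin{assum}
\label{A2}
The set $\BB$ does not contain $\one$.
\end{assum}

Both $a$ and $\beta$ may depend on $m$ in an arbitrary way, so all limit
statements below are uniform in them. The condition $n(1)\geq\mu$ keeps the
sample away from jamming. The horizon $1$ is a normalisation, since a change of
time unit multiplies $a$ by a constant. By (\ref{nprime}) below, the condition
holds for small $\mu$ whenever the mean of $a$ over $D_m$ stays away from zero.

Except in Theorem \ref{radius}, the statistician knows $R$, $N$, $\mu$ and a
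box $\KK=[-L,1]^N$ containing $b^{-1}(\BB)$. Positive constants $c,C$ do not
depend on $m$, $a$ or $\beta\in\BB$, and $m$ is taken large. We write w.h.p.\
for ``with probability tending to $1$''. A quantity is $\tO(x_m)$ if w.h.p.\ it
is bounded by $x_m(\log m)^C$.

Put $\rho=2^{\lfloor\log_2R\rfloor}$, so that $\rho\leq R<2\rho$. Divide $D_m$
into the least possible number of congruent cubes of diameter at most $\rho/2$,
called {\it cells}. For a cell $Q$ let
$$W_Q=\{x\in D_m:\dist(x,Q)\leq4\rho\}.$$
Let $Y_1,Y_2,\ldots$ be the successive arrivals in $W_Q$ and $S_1,S_2,\ldots$
their times. Here $S_0=0$, and $S_i=\infty$ if there is no $i$th arrival.
Define the events
\begin{align*}
E_k&=\{Y_1,\ldots,Y_k\in Q\},\\
E_{kj}&=E_k\cap\{Y_{k+1}\in B(Y_k,R),\
\nu(Y_{k+1},(Y_1,\ldots,Y_k))=j\}.
\end{align*}
Let $G_Q(r,t,s)$ be the vector whose components, for $1\leq j\leq k\leq N$, are
\begin{align*}
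G^0_k&=1\{E_k,\ S_{k-1}\leq r,\ S_k\leq s\},\\
G_k&=1\{E_k,\ S_{k-1}\leq r,\ S_k\leq t,\ S_{k+1}>s\},\\
G_{kj}&=1\{E_{kj},\ S_{k-1}\leq r,\ S_k>t,\ S_{k+1}\leq s\}.
\end{align*}
Set $\widehat H=m^{-1}\sum_QG_Q$ and $H=\E\widehat H$.

Only ranks are observed. Put $u_0=\mu/8$ and
$\widehat\tau(u)=T_{\lfloor um\rfloor}$, and for $u_0<u<v<\mu$ define
$$\widehat G_Q(u,v)=G_Q(\widehat\tau(u_0),\widehat\tau(u),\widehat\tau(v)),
\qquad \widehat P=\frac1m\sum_Q\widehat G_Q.$$
These are functions of $X(\ell_m)$, because $S_i\leq\widehat\tau(u)$ just says
that $Y_i$ is among the first $\lfloor um\rfloor$ points. The deterministic
counterparts of $\widehat\tau$ and $\widehat P$ are the inverse function
$\tau=n^{-1}$ and
$$P(u,v)=H(\tau(u_0),\tau(u),\tau(v)).$$

\section{The results}

Let $I_i=[i\mu/4,\,i\mu/4+\mu/8]$, $i=1,2,3$. Fix a smooth function $\omega$ on
$\R^3$, positive in the interior of $I_1\times I_2\times I_3$ and zero
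elsewhere, and let $\|\cdot\|$ be the norm of $L^2(\omega;\R^N)$. For a vector
$F=(F^0_k,F_k,F_{kj})$ of smooth functions of $(u,v)$, let $|F|_1$ be the
largest absolute value of their first partial derivatives on the rectangles
$I_i\times I_{i'}$, $i<i'$. For $\gamma\in\R^N$ put
\begin{equation}
\label{varrho}
\varrho_k(u,v)=\frac{\partial_vF_k^0-\sum_{j\leq k}\gamma_j\,\partial_vF_{kj}}
{\partial_uF_k}(u,v),
\end{equation}
and define $\Delta(\gamma,F)\in L^2(\omega;\R^N)$ by
\begin{equation}
\label{Delta}
\Delta_k(u,v,w)=\varrho_k(u,v)\varrho_1(v,w)-\varrho_1(u,w),
\qquad k=1,\ldots,N.
\end{equation}
We shall see that $\varrho_k(u,v)=\tau'(v)/\tau'(u)$ when
$(\gamma,F)=(\kappa,P)$. Thus $\Delta(\kappa,P)=0$, an equation in which
neither $a$ nor $\tau$ appears explicitly.

Let $K$ be a smooth even function supported in $[-1,1]$, with integral $1$ and
with vanishing second and fourth moments. Put
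$$h=m^{-1/8},\qquad K_h(u,v)=h^{-2}K(u/h)K(v/h),\qquad
\widetilde P=K_h*\widehat P.$$
Among all $\gamma\in\KK$ with $\|\Delta(\gamma,\widetilde P)\|\leq m^{-1/3}$,
let $\bar\kappa$ be one for which $|\gamma_1|$ is largest, ties being broken
lexicographically. Write $J^+=(J^*J)^{-1}J^*$ for an injective linear map $J$
from $\R^N$ to $L^2(\omega;\R^N)$. Our estimator is
\begin{equation}
\label{est}
\widehat\kappa=\bar\kappa-\widehat J^+\Delta(\bar\kappa,\widetilde P),\qquad
\widehat\beta=b(\widehat\kappa),\qquad\mbox{where }
\widehat J=\partial_\gamma\Delta(\bar\kappa,\widetilde P).
\end{equation}
To estimate its variance, let $\partial_F\Delta[\,\cdot\,]$ denote the
directional derivative in $F$, put
$\widehat\zeta_Q=-\widehat J^+\partial_F\Delta(\bar\kappa,\widetilde P)
[K_h*\widehat G_Q]$, and set
\begin{equation}
\label{Sigma}
\widehat\Sigma=\frac1m\sum_{\dist(Q,Q')\leq\log m}
\widehat\zeta_Q\widehat\zeta_{Q'}^{\,T},\qquad
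\widehat V=b'(\widehat\kappa)\,\widehat\Sigma\, b'(\widehat\kappa)^T.
\end{equation}
If any of these steps is undefined, the statistics are given arbitrary values.

The first statement says that the equation $\Delta=0$ determines the rates.

\begin{lm}
\label{ident}
Under Assumptions \ref{A1} and \ref{A2},
$$\|\Delta(\gamma,P)\|\geq c\,|\gamma-\kappa|$$
for all $\gamma$ within distance $1$ of $\KK$ such that
$|\gamma_1|\geq|\kappa_1|$. Moreover, $J=\partial_\gamma\Delta(\kappa,P)$
satisfies $\|Jx\|\geq c|x|$ for all $x\in\R^N$.
\end{lm}
Lemma \ref{ident} is proved in the Appendix. It allows us to define the linear
map
$$\LL(F)=-J^+\partial_F\Delta(\kappa,P)[F].$$
The vector $\LL(\widetilde P-P)$ plays the part of the score in \cite{PS11}.

\begin{thr}
\label{score}
Under Assumptions \ref{A1} and \ref{A2}, $|\widetilde P-P|_1=\tO(m^{-3/8})$,
and there are deterministic matrices $\Sigma_m$ with eigenvalues in $[c,C]$
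such that
$$\sqrt m\,\Sigma_m^{-1/2}\LL(\widetilde P-P)\to{\cal N}(0,I)$$
in distribution as $m\to\infty$. Also $\widehat\Sigma-\Sigma_m\to0$ in
probability.
\end{thr}
Theorem \ref{score} is proved in Section \ref{CLT}. Our main result is as
follows.

\begin{thr}
\label{main}
Under Assumptions \ref{A1} and \ref{A2}, w.h.p.\ the eigenvalues of
$\widehat V$ lie in $[c,C]$, and
$$\sqrt m\,\widehat V^{-1/2}(\widehat\beta-\beta)\to{\cal N}(0,I)$$
in distribution as $m\to\infty$.
\end{thr}
Theorem \ref{main} gives confidence regions of diameter $O(m^{-1/2})$ whose
asymptotic level is correct for every substrate allowed by Assumption \ref{A1}.
This is the rate obtained in \cite{PS11} for a known, constant substrate. We do
not claim that the variance is the smallest possible.

The next theorem shows that both Assumption \ref{A2} and the order are needed.
The suprema in it are over substrates with $0\leq a\leq\Lambda$ and
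$n(1)\geq\mu$.

\begin{thr}
\label{lower}
Suppose that $\mu\leq(4R)^{-d}/3$ and $\Lambda\geq2(\sqrt d/R)^d$.

(a) Let $\varepsilon_m=1/(10\log m)$ and $\beta'_k=1+k\varepsilon_m$,
$1\leq k\leq N$. Every estimator $\beta^*$ based on the ordered sequence of
points satisfies
$$\liminf_{m\to\infty}\ \max_{\beta\in\{\one,\beta'\}}\ \sup_a\
\P_{\beta,a}\bigl(|\beta_1^*-\beta_1|\geq\varepsilon_m/2\bigr)\geq\frac12.$$

(b) Let $\beta'\in(0,\infty)^N$, and let $\beta''$ be close enough to $\beta'$.
For all large $m$, every estimator $\beta^*$ based on the unordered set
$\bx(1)$ satisfies
$$\max_{\beta\in\{\beta',\beta''\}}\ \sup_a\
\P_{\beta,a}\bigl(|\beta^*-\beta|\geq|\beta'-\beta''|/2\bigr)\geq\frac12.$$
\end{thr}
Theorem \ref{lower} is proved in Section \ref{examples}. We do not know whether
the order $1/\log m$ in (a) is attained, and we make no claim about the
estimator (\ref{est}) at $\beta=\one$. The obstruction in (a) is due to the
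missing times.

\begin{thr}
\label{times}
Suppose that all arrivals during $[0,1]$ are observed together with their
times. Under Assumption \ref{A1} alone there are statistics $\widehat\beta$ and
$\widehat V$ for which the conclusions of Theorem \ref{main} hold.
\end{thr}

Finally, let $R$ and $N$ be fixed but unknown. Let $r_k$ be the minimum, over
the observed points $X_i$, of the distance from $X_i$ to its $k$th nearest
point in $X(i-1)$; this distance is infinite if $i\leq k$. Put
$$\widehat N=\max\{k:r_k\leq1/\log m\},\qquad \widehat R=r_{\widehat N+1}.$$
This extends the minimal distance estimator for random sequential adsorption
mentioned in \cite{Survey}.

\begin{thr}
\label{radius}
Suppose that Assumption \ref{A1} holds and $a\geq1/\Lambda$. Then w.h.p.\
$\widehat N=N$ and $\widehat R>R$, and for each $x>0$
$$\limsup_{m\to\infty}\P\bigl(m(\widehat R-R)>x\bigr)\leq e^{-cx}.$$
If Assumption \ref{A2} also holds, then Theorem \ref{main} remains true when
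$\widehat\beta$ and $\widehat V$ are computed with $\widehat N,\widehat R$ in
place of $N,R$.
\end{thr}

\section{The local likelihood}

Fix a cell $Q$. For $y(k)=(y_1,\ldots,y_k)\in Q^k$ and $1\leq j\leq k$ put
$$\Gamma_j(y(k))=\int_{B(y_k,R)\cap D_m}a(u)\,1\{\nu(u,y(k))=j\}\,du,\qquad
\Theta=\sum_{j=1}^k(\beta_j-\beta_{j-1})\Gamma_j.$$
The $\Gamma_j$ are local, weighted versions of the $\Gamma$-statistics of
\cite{PS09}. They are bounded by $C$, and $\Gamma_k\geq a(Q):=\int_Qa$. For
$k\leq N$, (\ref{kappa}) gives
\begin{equation}
\label{Theta}
\Theta=\sum_{j=1}^k\kappa_j\,\beta_j\Gamma_j.
\end{equation}
Let $p_Q(s)=\P(S_1>s)$ be the probability that $W_Q$ is empty at time $s$.

\begin{lm}
\label{density}
For $1\leq k\leq N+1$, on the event $E_k\cap\{S_k\leq s<S_{k+1}\}$ the
variables $(Y_i,S_i)_{i\leq k}$ have the sub-probability density
\begin{equation}
\label{dens}
p_Q(s)\prod_{i=1}^k a(y_i)\,\beta_{i-1}\,e^{-(s-t_i)\Theta(y(i))},
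\qquad y_i\in Q,\quad 0<t_1<\cdots<t_k\leq s.
\end{equation}
\end{lm}
{\it Proof.} The density of a path on $[0,s]$ is the product of the birth rates
of its points at their arrival times, multiplied by
$\exp(-\int_0^s\int_{D_m}a(u)\beta_{\nu(u,\bx(t))}\,du\,dt)$. Take a path with
no point in $W_Q$ and insert the points $(y_i,t_i)$. The original points are at
distance more than $2R$ from $Q$. Hence their birth rates do not change, and no
location is within distance $R$ of both an original and an inserted point. The
point $y_i$ is born at rate $a(y_i)\beta_{i-1}$, and from time $t_i$ onwards it
adds $\Theta(y(i))$ to the total birth rate. The density of the path is
therefore multiplied by the product in (\ref{dens}). Integrating over the
original path gives the factor $p_Q(s)$. \hfill$\Box$

\medskip

For $0<r<t<s$ write
$$f_k^0=\partial_s\E G_k^0,\qquad f_k=\partial_t\E G_k,\qquad
f_{kj}=\partial_s\E G_{kj}.$$
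We usually suppress the argument $r$.

\begin{lm}
\label{identity}
For every substrate, every $\beta$, every cell and $k\leq N$, there is a finite
measure $\pi=\pi_{k,r,s}$ on $[0,C]^k$, with coordinates
$\Gamma_1,\ldots,\Gamma_k$, such that for $r<t<s$
\begin{equation}
\label{repr}
f_k^0=\int d\pi,\qquad f_k=\int e^{(t-s)\Theta}d\pi,\qquad
f_{kj}=\int_t^s\!\!\int\beta_j\Gamma_j\,e^{(t'-s)\Theta}d\pi\,dt'.
\end{equation}
Consequently
\begin{equation}
\label{key}
f_k(t,s)=f_k^0(s)-\sum_{j=1}^k\kappa_jf_{kj}(t,s).
\end{equation}
\end{lm}
{\it Proof.} Put $t_k=s$ in (\ref{dens}) and integrate over
$t_1<\cdots<t_{k-1}\leq r$. This gives a measure on $Q^k$; let $\pi$ be its
image under $(\Gamma_1,\ldots,\Gamma_k)$. The formula for $f_k$ follows from
Lemma \ref{density}. Letting $t\uparrow s$ in it gives the density of $S_k$ at
$s$ on $E_k\cap\{S_{k-1}\leq r\}$, which is $f^0_k$. On
$E_k\cap\{S_k<s\leq S_{k+1}\}$, an arrival that realises $E_{kj}$ occurs at
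time $s$ at rate $\beta_j\Gamma_j$. This gives the formula for $f_{kj}$.
Finally, by (\ref{Theta}),
$$\sum_j\kappa_jf_{kj}=\int\!\!\int_t^s\Theta e^{(t'-s)\Theta}dt'\,d\pi
=f_k^0-f_k.\eqno\Box$$

In words, the age of the last particle affects the chance that nothing has
happened since through the unknown number $\Theta$, and $\Theta$ is a linear
combination, with coefficients $\kappa_j$, of the rates of observable events.

Both (\ref{repr}) and (\ref{key}) are preserved by the operation
$m^{-1}\sum_Q$. From now on $f_k^0,f_k,f_{kj}$ and $\pi$ denote these
normalised sums, so that the $f$'s are partial derivatives of $H$.

\begin{lm}
\label{smooth}
Under Assumption \ref{A1}, the derivatives of each fixed order of $n$ on
$[0,1]$, of $\tau$ on $[0,\mu]$ and of $H$ on $\{0<r<t<s<1\}$ are bounded
uniformly in $m$, and $c\leq n'\leq C$ on $[0,1]$. If $r$ is bounded away from
$0$ and $r<t<s\leq1$, then
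\begin{equation}
\label{pos}
\int d\pi\leq C,\qquad \int\Gamma_k\,d\pi\geq c,\qquad f_k\geq c,\qquad
f_{kk}\geq c(s-t).
\end{equation}
\end{lm}
{\it Proof.} Let ${\cal A}$ be the generator of $\bx(t)$. If a bounded function
$\phi$ depends only on the points in a set $W$, then ${\cal A}\phi$ depends
only on the points within distance $R$ of $W$, and
$\sup|{\cal A}\phi|\leq C|W|\sup|\phi|$. Hence
$(d/ds)^q\E\phi(\bx(s))=\E{\cal A}^q\phi(\bx(s))$ is bounded uniformly in $m$.
Apply this to the indicator that $W_Q$ is empty, and to the number of points in
$Q$, which is at most $N+1$. We obtain the bounds on the derivatives of $p_Q$
and $n$. By Lemma \ref{density}, each component of $\E G_Q$ is an integral,
over $Q^k$ and over ordered times between limits chosen from $0,r,t,s$, of
products of $p_Q$, exponentials and bounded factors independent of time. This
gives the bounds for $H$.

The birth rate in $W_Q$ is at most $C$, so $p_Q\geq c$ on $[0,1]$. Therefore
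\begin{equation}
\label{nprime}
\frac cm\int_{D_m}a\ \leq\ \frac1m\sum_Qa(Q)p_Q(t)\ \leq\ n'(t)\ \leq\
\frac Cm\int_{D_m}a.
\end{equation}
Since $n(1)\geq\mu$, we have $\int a\geq cm$. The assertions about $n'$ and
$\tau$ follow. Next, (\ref{dens}) and Jensen's inequality give
$$\int\Gamma_k\,d\pi\geq\frac cm\sum_Qa(Q)^{k+1}\geq c.$$
The rest of (\ref{pos}) follows from (\ref{repr}), as the $\Gamma_j$ are
bounded. \hfill$\Box$

\medskip

Take $r=\tau(u_0)\geq c$ and put $e_{kj}=f_{kj}/f_k$. By (\ref{key}) and the
chain rule, the function (\ref{varrho}) for $F=P$ is
\begin{equation}
\label{rhoP}
\varrho_k(u,v)=\frac{\tau'(v)}{\tau'(u)}
\Bigl(1+\sum_{j\leq k}(\kappa_j-\gamma_j)\,e_{kj}(\tau(u),\tau(v))\Bigr).
\end{equation}
In particular $\Delta(\kappa,P)=0$. The same calculation shows that
\begin{equation}
\label{invar}
\Delta(\kappa,F)=0\quad\mbox{for}\quad
F(u,v)=H(\sigma(u_0),\sigma(u),\sigma(v)),
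\end{equation}
whenever $\sigma$ is a smooth map into $(0,1)$ with positive derivative.

\section{Proofs}

\subsection{Proof of Theorem \ref{main}}
\label{pfmain}

The function $\Delta(\gamma,F)$ is a polynomial in $\gamma$ and a rational
function of the first derivatives of $F$. By Lemma \ref{smooth} its
denominators are bounded below when $|F-P|_1$ is small. So the first assertion
of Theorem \ref{score} gives
$$\sup_{\gamma\in\KK}\|\Delta(\gamma,\widetilde P)-\Delta(\gamma,P)\|
=\tO(m^{-3/8}).$$
We work on an event, of probability tending to $1$, on which both this quantity
and $|\widetilde P-P|_1$ are at most $m^{-1/3}$. Then $\kappa$ is one of the
candidates in the definition of $\bar\kappa$, so that
$|\bar\kappa_1|\geq|\kappa_1|$. Lemma \ref{ident} yields
\begin{equation}
\label{prelim}
c\,|\bar\kappa-\kappa|\leq\|\Delta(\bar\kappa,P)\|\leq2m^{-1/3}.
\end{equation}
Taylor's formula now gives $\widehat J^+=J^++O(m^{-1/3})$ and
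$$\Delta(\bar\kappa,\widetilde P)=J(\bar\kappa-\kappa)
+\partial_F\Delta(\kappa,P)[\widetilde P-P]+O(m^{-2/3}),$$
where the first two terms on the right are $O(m^{-1/3})$. Substituting in
(\ref{est}), we obtain
$$\widehat\kappa-\kappa=\LL(\widetilde P-P)+O(m^{-2/3}).$$
The result follows from Theorem \ref{score} and the delta method, since $b'$
and its inverse are bounded near $b^{-1}(\BB)$. \hfill$\Box$

\subsection{Proof of Theorem \ref{score}}
\label{CLT}

Call a family of random variables $(\zeta_Q)$ {\it local} if $|\zeta_Q|\leq C$
and $\zeta_Q$ is a function of the positions and times of the arrivals in $W_Q$
during $[0,1]$. We need three propositions, each under Assumption \ref{A1}.

\begin{prop}
\label{weak}
Let $(\zeta_Q)$ be a real local family, and let $q>0$.

(a) There are variables $\zeta_Q^*$, bounded by $C$, which agree with $\zeta_Q$
for all $Q$ outside an event of probability $O(m^{-q})$, and whose subfamilies
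over sets of cells more than $C\log m$ apart are independent.

(b) $|\Cov(\zeta_Q,\zeta_{Q'})|\leq Ce^{-\dist(Q,Q')}$.

(c) If $\E\zeta_Q^2\leq\eta$ for all $Q$, then with probability $1-O(m^{-q})$
$$\Bigl|\frac1m\sum_Q(\zeta_Q-\E\zeta_Q)\Bigr|\leq
(\log m)^C\bigl(\sqrt{\eta/m}+1/m\bigr).$$
\end{prop}
{\it Proof.} Let $M$ be a constant upper bound for the birth rates. Construct
$\bx(t)$ from a unit Poisson process $\Pi$ on $D_m\times[0,1]\times[0,M]$,
accepting $(x,t,z)$ when $z<a(x)\beta_{\nu(x,\bx(t-))}$. A {\it chain} is a
sequence of points of $\Pi$ with increasing times, in which successive
positions are within distance $R$. The expected number of chains of $l$ points
ending in $W_Q$ is at most $C^l/l!$. If there is no such chain, then $\zeta_Q$
is unchanged when all points of $\Pi$ farther than $lR$ from $W_Q$ are deleted.
Taking $l=\lceil\log m\rceil$ proves (a), and taking $l$ to be a small multiple
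of $\dist(Q,Q')$ proves (b). For (c), split the $\zeta_Q^*$ into
$O((\log m)^d)$ classes of independent variables and apply Bernstein's
inequality to each class. \hfill$\Box$

\begin{prop}
\label{student}
Let $(\zeta_Q)$ be a local family in $\R^N$ with $\E\zeta_Q=0$ for each $Q$.
Let $\E'$ denote expectation with $\kappa'$ in place of $\kappa$, keeping $m$,
$a$ and the functions $\zeta_Q$ fixed, and suppose that
\begin{equation}
\label{regular}
\frac1m\sum_Q\E'\zeta_Q=\kappa'-\kappa+o(|\kappa'-\kappa|)
\quad\mbox{as }\kappa'\to\kappa.
\end{equation}
Then $\Sigma_m=m^{-1}\Var\sum_Q\zeta_Q$ has eigenvalues in $[c,C]$, and
$(m\Sigma_m)^{-1/2}\sum_Q\zeta_Q\to{\cal N}(0,I)$ in distribution. Suppose also
that variables $\widehat\zeta_Q$ satisfy, w.h.p.,
\begin{equation}
\label{plug}
\max_Q|\widehat\zeta_Q|\leq C,\qquad
\frac1m\sum_Q|\widehat\zeta_Q-\zeta_Q|\leq m^{-1/10}.
\end{equation}
Then the matrix in (\ref{Sigma}) satisfies $\widehat\Sigma-\Sigma_m\to0$ in
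probability.
\end{prop}
{\it Proof.} The upper bound on $\Sigma_m$ follows from Proposition
\ref{weak}(b). Let $x$ be a unit vector. The score of the path on $[0,1]$, for
a change of $\kappa$ in the direction $x$, is the final value of a martingale
with bounded jumps that occur at rate at most $Cm$. So its variance is at most
$Cm$. By (\ref{regular}), its covariance with $x\cdot\sum_Q\zeta_Q$ is $m$. The
Cauchy--Schwarz inequality gives $x^T\Sigma_mx\geq c$.

We use Theorem 2 of \cite{Janson}: a sum of $p$ variables bounded by $A$, with
variance $s^2$ and a dependency graph of maximal degree $g\geq1$, is
asymptotically normal after standardisation if $(p/g)^{1/l}gA/s\to0$ for some
integer $l$. For the variables $x\cdot\zeta_Q^*$ we have $p\leq Cm$,
$g\leq C(\log m)^d$ and $s^2\geq cm$, so $l=3$ suffices. The Cram\'er--Wold
device, applied along subsequences on which $\Sigma_m$ converges, gives the
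normal limit.

By (\ref{plug}), replacing $\widehat\zeta_Q$ with $\zeta_Q$ in (\ref{Sigma})
changes $\widehat\Sigma$ by $\tO(m^{-1/10})$. The resulting matrix has mean
$\Sigma_m+o(1)$ by Proposition \ref{weak}(b), and its entries have variance
$O((\log m)^C/m)$ by Proposition \ref{weak}(a). \hfill$\Box$

\medskip

Let $\UU=\{(u,v):3\mu/16\leq u,\ u+\mu/16\leq v\leq15\mu/16\}$. This set
contains the rectangles $I_i\times I_{i'}$, $i<i'$, in its interior. For a
function $\theta$ of one variable write
$\vec\theta(u,v)=(\theta(u_0),\theta(u),\theta(v))$.

\begin{prop}
\label{ranks}
Put $\theta=\widehat\tau-\tau$. Then $\theta=\tO(m^{-1/2})$ uniformly on
$[u_0,15\mu/16]$, and uniformly on $\UU$
\begin{equation}
\label{BK}
\widehat P-P=Z+Z'+\tO(m^{-3/4}),
\end{equation}
where $Z=(\widehat H-H)(\vec\tau)$ and $Z'=\nabla H(\vec\tau)\cdot\vec\theta$
are both $\tO(m^{-1/2})$.
\end{prop}
{\it Proof.} Put $\widehat n(t)=|\bx(t)|/m$. W.h.p.\ every time interval of
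length $1/m$ in $[0,1]$ contains at most $\log m$ points of $\Pi$. Each point
lies in boundedly many sets $W_Q$. So, up to an error $\tO(1/m)$, it is enough
to control $\widehat n$ and $\widehat H$ on a grid of mesh $1/m$. Proposition
\ref{weak}(c) and a union bound give
$$\sup|\widehat n-n|+\sup|\widehat H-H|=\tO(m^{-1/2}).$$
Since $\widehat n(\widehat\tau(u))=u+O(1/m)$, $n'\geq c$ and $n(1)\geq\mu$, the
bound on $\theta$ follows.

If two triples $(r,t,s)$ are within distance $\eta$, the corresponding values
of $G_Q$ differ only if $W_Q$ receives a point in one of three intervals of
length $\eta$. This has probability at most $C\eta$. Apply Proposition
\ref{weak}(c) to the differences, with $\eta=m^{-1/2}(\log m)^C$. It shows that
all increments of $\widehat H-H$ over distance $\eta$ are $\tO(m^{-3/4})$.
Therefore
$$\widehat P=\widehat H(\vec\tau+\vec\theta)
=H(\vec\tau+\vec\theta)+Z+\tO(m^{-3/4}),$$
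and Taylor's formula for $H$ gives (\ref{BK}). \hfill$\Box$

\medskip

{\it Proof of Theorem \ref{score}.} By Lemma \ref{smooth} and the choice of
$K$, we have $|K_h*P-P|_1=O(h^6)$. Proposition \ref{ranks} then gives
$$|\widetilde P-P|_1\leq Ch^{-1}\sup_{\UU}|\widehat P-P|+Ch^6=\tO(m^{-3/8}).$$
This is the first assertion. Its consequence (\ref{prelim}) may therefore be
used below.

The derivative of $\varrho_k$ at $(\kappa,P)$ in the direction $F$ is
\begin{equation}
\label{Dk}
{\cal D}_kF=\frac1{\partial_uP_k}\Bigl(\partial_vF_k^0
-\sum_{j\leq k}\kappa_j\partial_vF_{kj}
-\frac{\tau'(v)}{\tau'(u)}\,\partial_uF_k\Bigr),
\end{equation}
and
\begin{equation}
\label{DDelta}
\partial_F\Delta_k[F]=\frac{\tau'(w)}{\tau'(v)}{\cal D}_kF(u,v)
+\frac{\tau'(v)}{\tau'(u)}{\cal D}_1F(v,w)-{\cal D}_1F(u,w).
\end{equation}
Thus $\LL(F)$ is a sum of integrals of first derivatives of $F$ against smooth
functions. Because of the factor $\omega$, integration by parts produces no
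boundary terms, and
$$\LL(F)=\int\Phi(u,v)F(u,v)\,du\,dv$$
for a matrix function $\Phi$ supported on the three rectangles. By Lemmas
\ref{ident} and \ref{smooth}, $\Phi$ and its first derivatives are bounded by
$C$. We use this formula to define $\LL$ on bounded measurable $F$. Moving the
convolution onto $\Phi$ shows that
\begin{equation}
\label{conv}
|\LL(K_h*F)-\LL(F)|\leq Ch\sup_{\UU}|F|.
\end{equation}
It follows from (\ref{BK}) and (\ref{conv}) that
$$\LL(\widetilde P-P)=\LL(Z)+\LL(Z')+\tO(m^{-5/8}).$$

We claim that $\LL(Z')=0$. For a smooth function $\theta$, apply (\ref{invar})
with $\sigma=\tau+\varepsilon\theta$ and differentiate at $\varepsilon=0$. This
gives $\LL(\nabla H(\vec\tau)\cdot\vec\theta)=0$. A bounded measurable $\theta$
is a bounded almost everywhere limit of smooth functions having the same value
at $u_0$. So the equality extends to all such $\theta$, and in particular to
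$\widehat\tau-\tau$.

Put $\zeta_Q=\LL(G_Q(\vec\tau))$. This is a local family. By (\ref{key}) for
the single cell $Q$, the expression (\ref{Dk}) vanishes for
$F=\E G_Q(\vec\tau)$. Hence $\E\zeta_Q=0$ for every $Q$, and
\begin{equation}
\label{linear}
\LL(\widetilde P-P)=\frac1m\sum_Q\zeta_Q+\tO(m^{-5/8}).
\end{equation}

To check (\ref{regular}), keep $\tau$ and $\LL$ fixed and let
$F=\E'\widehat H(\vec\tau)$. Write $f'_{kj}$ for the function $f_{kj}$ under
$\kappa'$. The identity (\ref{key}) under $\kappa'$ gives
$${\cal D}_kF=\frac{\tau'(v)}{\partial_uP_k}
\sum_{j\leq k}(\kappa_j'-\kappa_j)f'_{kj},\qquad\mbox{whereas}\qquad
\frac{\partial\varrho_k}{\partial\gamma_j}
=-\frac{\tau'(v)}{\partial_uP_k}f_{kj}.$$
For fixed $m$ we have $f'_{kj}\to f_{kj}$ boundedly as $\kappa'\to\kappa$.
Hence $\partial_F\Delta[F]=-J(\kappa'-\kappa)+o(|\kappa'-\kappa|)$, which
implies (\ref{regular}). The normal limit now follows from (\ref{linear}) and
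Proposition \ref{student}.

It remains to check (\ref{plug}). By (\ref{prelim}), w.h.p.\ the coefficients
of the first derivatives of $F$ in
$\widehat J^+\partial_F\Delta(\bar\kappa,\widetilde P)[F]$ differ by
$O(m^{-1/3})$ from those at $(\kappa,P)$. Also
$|K_h*\widehat G_Q|_1\leq C/h$. Using (\ref{conv}) we get, uniformly in $Q$,
$$\widehat\zeta_Q=\LL(K_h*\widehat G_Q)+O(m^{-1/3}/h)
=\LL(\widehat G_Q)+O(m^{-1/8}).$$
In particular the $\widehat\zeta_Q$ are bounded. Now $\widehat G_Q(u,v)$ can
differ from $G_Q(\vec\tau(u,v))$ only if one of $S_1,\ldots,S_{N+1}$ is within
$\tO(m^{-1/2})$ of $\tau(u_0)$, $\tau(u)$ or $\tau(v)$. The first possibility
concerns $\tO(m^{1/2})$ cells. For each cell, the other two concern a set of
pairs $(u,v)$ of area $\tO(m^{-1/2})$. Thus
$m^{-1}\sum_Q|\LL(\widehat G_Q)-\zeta_Q|=\tO(m^{-1/2})$. This proves
(\ref{plug}) and the theorem. \hfill$\Box$

\subsection{Proof of Theorem \ref{times}}

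Take $r=1/4$ and a smooth function $\phi\geq0$, not identically zero, with
compact support in $\{1/4<t<s<1\}$. Define $\xi_Q(\gamma)\in\R^N$ by
$$\xi_{Q,k}(\gamma)=\int\!\!\int\Bigl(G_k^0\,\partial_s\phi
-G_k\,\partial_t\phi-\sum_{j\leq k}\gamma_jG_{kj}\,\partial_s\phi\Bigr)dt\,ds.$$
Integration by parts and (\ref{key}) show that $\E\xi_Q(\kappa)=0$ for each
$Q$, and that
$$\frac1m\sum_Q\E\xi_Q(\gamma)=M(\gamma-\kappa),\qquad
M_{kj}=1\{j\leq k\}\int\!\!\int\phi f_{kj}\,dt\,ds.$$
The matrix $M$ is triangular and bounded, and its diagonal is bounded below by
(\ref{pos}). Let $\widehat M$ be the matrix of the affine map
$\gamma\mapsto m^{-1}\sum_Q\xi_Q(\gamma)$, and let $\widehat\kappa$ be the zero
of this map. By Proposition \ref{weak}(c), $\widehat M-M=\tO(m^{-1/2})$ and
$$\widehat\kappa-\kappa=\frac1m\sum_Q\zeta_Q+\tO(m^{-1}),\qquad
\zeta_Q=-M^{-1}\xi_Q(\kappa).$$
The formula for the mean, applied under $\kappa'$, gives (\ref{regular}), and
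(\ref{plug}) holds for
$\widehat\zeta_Q=-\widehat M^{-1}\xi_Q(\widehat\kappa)$. Put
$\widehat\beta=b(\widehat\kappa)$ and define $\widehat V$ by (\ref{Sigma}).
Proposition \ref{student} and the delta method complete the proof.
\hfill$\Box$

\subsection{Proof of Theorem \ref{radius}}

No point has more than $N$ predecessors within distance $R$, so $r_k>R$ for
$k>N$. Let $t_*=\tau(\mu/2)\geq c$. W.h.p.\ all arrivals up to time $t_*$ are
observed. In each cell fix a cube of diameter $1/\log m$. By Lemma
\ref{density} and the lower bound on $a$, the probability that
$Y_1,\ldots,Y_{N+1}$ all fall in this cube before time $t_*$ is at least
$c(\log m)^{-d(N+1)}$. By Proposition \ref{weak}(c), w.h.p.\ this happens for
some cell. Hence w.h.p.\ $r_N\leq1/\log m$, so that $\widehat N=N$ and
$\widehat R=r_{N+1}>R$.

Call a cell {\it full} if it is farther than $2R$ from the boundary of $D_m$,
the event $E_{N+1}$ occurs, $S_{N+1}\leq t_*/2$ and $S_{N+2}>t_*$. By Lemma
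\ref{density} and Proposition \ref{weak}(c), w.h.p.\ there are at least $cm$
full cells. For a full cell and $0<\varepsilon<\min(R,4\rho-2R)$, consider the
set
$$\bigcap_{i\leq N+1}B(Y_i,R+\varepsilon)\ \setminus\
\bigcap_{i\leq N+1}B(Y_i,R).$$
The second intersection is convex and contains a ball of radius $R/2$, and the
first contains its $\varepsilon$-neighbourhood. By the Brunn--Minkowski
inequality the set has volume at least $c\varepsilon$. Throughout
$[t_*/2,t_*]$ each of its locations has at most $N$ neighbours, so the birth
rate there is at least $c$. An arrival in the set makes
$r_{N+1}\leq R+\varepsilon$. The sets belonging to different cells have bounded
overlap. Hence w.h.p.\ the process counting arrivals with at least $N+1$
predecessors within distance $R+\varepsilon$ has compensator at least
$cm\varepsilon$ at time $t_*$. The probability that a counting process has not
jumped while its continuous compensator has reached $y$ is at most $e^{-y}$.
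Therefore
$$\P(r_{N+1}>R+\varepsilon)\leq e^{-cm\varepsilon}+o(1).$$
Taking $\varepsilon=x/m$ gives the stated bound.

Taking $\varepsilon=m^{-3/4}$ shows that w.h.p.\ $R<\widehat R\leq R+m^{-3/4}$.
Since $\rho$ is a right-continuous step function of $R$, w.h.p.\ the cells and
the sets $W_Q$ are unchanged when $R$ is replaced by $\widehat R$. Then
$\widehat G_Q$ changes only if $W_Q$ contains two points of $\Pi$ whose
distance lies in $(R,R+m^{-3/4}]$. The expected number of such cells is
$O(m^{1/4})$. So $\widehat P$ changes by $\tO(m^{-3/4})$, which is absorbed in
the remainder of (\ref{BK}), and the exceptional cells are negligible in
(\ref{plug}). The proofs of Theorems \ref{score} and \ref{main} therefore apply
as before. \hfill$\Box$

\section{Examples}
\label{examples}

In this section we describe substrates that prove Theorem \ref{lower} and
explain the definition of $\bar\kappa$. Place in $D_m$ cubes of diameter $R$,
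called {\it patches}, with centres on a cubic lattice of spacing $3R$. For
large $m$ there are between $m/(4R)^d$ and $Cm$ of them. Let $a$ vanish off the
patches and be constant on the $i$th patch, with integral $A_i$ there. Two
particles are neighbours exactly when they lie in the same patch. So the
patches evolve independently, the positions within a patch are independent and
uniform, and the number of particles in the $i$th patch jumps from $k$ to $k+1$
at rate $A_i\beta_k$.

If all $A_i$ lie in $[1/2,2]$, then $a\leq2(\sqrt d/R)^d$ and
$n(1)\geq(4R)^{-d}(1-e^{-1/2})>(4R)^{-d}/3$ for every $\beta$. Such substrates
are thus allowed in Theorem \ref{lower}.

\medskip

{\it Proof of Theorem \ref{lower}(a).} We use the classical equivalence between
the P\'olya process and a gamma mixture of Poisson processes (\cite{Feller}).
Write $\varepsilon=\varepsilon_m$. Take $\beta=\one$, and let the $A_i$ be
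independent gamma variables with mean $1$ and shape $1/\varepsilon$. If a patch
holds $k\leq N$ particles at time $t$, then the conditional mean of $A_i$ given
its history is $(1+\varepsilon k)/(1+\varepsilon t)$. After the common time
change $t\mapsto\varepsilon^{-1}\log(1+\varepsilon t)$, the patches are
independent birth chains with rates $1+\varepsilon k$, $k\leq N$. So the
ordered sequence has exactly the same law as for $\beta=\beta'$ and
$A_i\equiv1$.

Chernoff's bound gives
$\P(A_i\notin[1/2,2])\leq2e^{-0.19/\varepsilon}=2m^{-1.9}$. Conditioning on all
$A_i$ lying in $[1/2,2]$ therefore changes the law by $o(1)$ in total
variation. The events $\{|\beta_1^*-1|<\varepsilon/2\}$ and
$\{|\beta_1^*-\beta_1'|<\varepsilon/2\}$ are disjoint. Hence the two worst-case
error probabilities add up to at least $1-o(1)$. \hfill$\Box$

\medskip

{\it Proof of Theorem \ref{lower}(b).} For $0\leq k\leq N+1$ let
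$q_k(A,\beta)$ be the probability that a patch with $A_i=A$ holds $k$ particles
at time $1$. This is an entire function of $A$ with a zero of order exactly $k$
at the origin. So the functions $q_k(\cdot,\beta')$ are linearly independent on
$[1,2]$, and there are points $\alpha_0,\ldots,\alpha_{N+1}\in[1,2]$ for which
the matrix $(q_k(\alpha_l,\beta'))$ is invertible. For $\beta''$ near $\beta'$,
the equations
$$\sum_lw_l\,q_k(\alpha_l,\beta'')=\frac1{N+2}\sum_lq_k(\alpha_l,\beta'),
\qquad k=0,\ldots,N+1,$$
have a solution $w$, which is positive by continuity. Summing over $k$ gives
$\sum_lw_l=1$. Choose the $A_i$ independently from
$\{\alpha_0,\ldots,\alpha_{N+1}\}$, uniformly under $\beta'$ and with weights
$w$ under $\beta''$. Then $\bx(1)$ has the same law in the two cases, and the
two worst-case error probabilities add up to at least $1$. \hfill$\Box$

\medskip

{\bf Remark.} {\it Let $N=1$, $\beta_1\neq1$ and $A_i\equiv1$. Then
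$\Theta=\beta_1-1$, and (\ref{repr}) gives
$1+\kappa_1e_{11}(t,s)=e^{(s-t)\Theta}$. By (\ref{rhoP}), the equation
$\Delta(\gamma,P)=0$ has the false root $\gamma=0$ as well as the true one.
This is why $\bar\kappa$ is chosen to maximise $|\gamma_1|$.}

\section*{Appendix. On nondegeneracy of the estimating equations}

Here we prove Lemma \ref{ident}. For $\gamma\neq\kappa$ put
$$\delta=\frac{\kappa-\gamma}{|\kappa-\gamma|},\qquad
\lambda=\kappa_1-\gamma_1=|\kappa-\gamma|\,\delta_1,$$
and write $t=\tau(u)$, $s=\tau(v)$, $z=\tau(w)$. By (\ref{Delta}) and
(\ref{rhoP}), $\Delta_k(\gamma,P)=|\kappa-\gamma|\,\Psi_k\,\tau'(w)/\tau'(u)$,
where
\begin{equation}
\label{Psi}
\Psi_k=\bigl(1+\lambda e_{11}(s,z)\bigr)\sum_{j\leq k}\delta_je_{kj}(t,s)
+\delta_1\bigl(e_{11}(s,z)-e_{11}(t,z)\bigr).
\end{equation}

Suppose that the first assertion of the lemma is false. Then there is a
sequence of models with $m\to\infty$, and of vectors $\gamma$ with
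$|\gamma_1|\geq|\kappa_1|$, along which $\|\Psi\|\to0$. By Lemma \ref{smooth}
the $\Psi_k$ are uniformly Lipschitz in $(u,v,w)$, so they tend to zero at each
interior point of $I_1\times I_2\times I_3$. Fix interior points $v\in I_2$ and
$w\in I_3$. Pass to a subsequence along which $\kappa,\gamma,\delta$ converge,
$\tau$ converges uniformly, and the measures $\pi_{k,r,s}$, $k\leq N$, and
$\pi_{1,r,z}$ converge weakly. This is possible because the measures have
bounded mass and a common compact support.

Keep the same notation for the limits. Then $s<z$, $|\delta|=1$,
$|\gamma_1|\geq|\kappa_1|$, and $\kappa\neq0$ by Assumption \ref{A2}. Each
limit measure satisfies $\int\Gamma_k\,d\pi>0$, by (\ref{pos}). The functions
in (\ref{Psi}) are given by (\ref{repr}), and $\Psi_k=0$ for all $k$ and all
$t$ in a nonempty open interval below $s$.

Formulae (\ref{repr}) define real analytic functions of $t$ on the whole line.
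They satisfy (\ref{key}), and $f_k>0$ everywhere. Consequently
\begin{equation}
\label{allt}
\Psi_k=0\quad\mbox{for all }t\in\R\mbox{ and }k=1,\ldots,N.
\end{equation}
Note also that $e_{kk}(t,s)>0$ for $t<s$, and that $e_{11}(s,z)>0$. We obtain a
contradiction in each of three cases.

\medskip

{\it Case 1: $\delta_1=0$.} Then $\lambda=0$, and (\ref{allt}) reads
$\sum_{j\leq k}\delta_je_{kj}(t,s)=0$. For $t<s$ this is a triangular system
with positive diagonal. So $\delta=0$, which is impossible.

\medskip

{\it Case 2: $\delta_1\neq0$ and $\kappa_1\neq0$.} For $k=1$ we have
$\Theta=\kappa_1\beta_1\Gamma_1$. Let $t\to\pm\infty$, with the sign of
$\kappa_1$. Then $f_1(t,s)$ and $f_1(t,z)$ tend to infinity. By (\ref{key}),
$e_{11}=(f_1^0/f_1-1)/\kappa_1$, so both $e_{11}(t,s)$ and $e_{11}(t,z)$ tend
to $-1/\kappa_1$. In the limit, the equation $\Psi_1=0$ becomes
$$\delta_1\,e_{11}(s,z)\Bigl(1-\frac\lambda{\kappa_1}\Bigr)=0.$$
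Hence $\lambda=\kappa_1$, that is, $\gamma_1=0$. This contradicts
$|\gamma_1|\geq|\kappa_1|>0$.

\medskip

{\it Case 3: $\delta_1\neq0$ and $\kappa_1=0$.} Now $\Theta=0$ for $k=1$, so
$e_{11}(t,z)$ is a positive multiple of $z-t$. The last term of (\ref{Psi}) is
then unbounded as $t\to+\infty$ and as $t\to-\infty$. Let $k$ be the least
index with $\kappa_k\neq0$. For this $k$ we have
$\Theta=\kappa_k\beta_k\Gamma_k$. The function $\log f_k(\cdot,s)$ is convex,
and its derivative at $t=s$ is nonzero and has the sign of $\kappa_k$. Let
$\eta$ be the absolute value of this derivative. On the half-line
$\kappa_k(t-s)>0$, convexity and (\ref{repr}) give
$$|f_{kj}(t,s)|\leq C\Bigl|\int_s^tf_k(t',s)\,dt'\Bigr|
\leq\frac C\eta\,f_k(t,s).$$
So the first term of (\ref{Psi}) is bounded on this half-line, contradicting
(\ref{allt}).

\medskip

This proves the first assertion. For the second, let $x\in\R^N$. For each small
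$\varepsilon>0$, at least one of the vectors $\gamma=\kappa\pm\varepsilon x$
satisfies $|\gamma_1|\geq|\kappa_1|$. Apply the first assertion to it, divide
by $\varepsilon$ and let $\varepsilon\to0$ to get $\|Jx\|\geq c|x|$.
\hfill$\Box$

\end{document}
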